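# How much symmetry excludes superefficiency in models with incidental nuisance parameters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Strasser, permutation-invariant estimators that keep the efficiency bound of the mixture model at all strongly equidistributed arrays of nuisance parameters beat it at none. We determine how far the symmetric group can be replaced by subgroups $G_n$. Our models are $L^2$-differentiable and have a one-dimensional nuisance parameter. Their distributions share a common component, their mixtures are identifiable, and their efficient score determines the mixing distribution. The linear functional relationship is an example. For such models and possibly randomized estimators, the theorem remains true if and only if $G_n$ contains the alternating group on $n-o(n)$ observations. Typical arrays need much less symmetry, and the critical amount is given by the mutual information $I$ between a nuisance parameter and its observation. If $|G_n|\le e^{\alpha n}$ with $\alpha<I$, then at any given equidistributed array some invariant estimator beats the bound while keeping it at all the others. For every $\alpha>I$ there are groups of order $e^{\alpha n+o(n)}$ that exclude this at random arrays, with probability tending to one.

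## 1. Introduction

This section describes the problem, the two main results and their scope.

Let $(P_{\vartheta,\eta}:\vartheta\in\Theta,\ \eta\in(0,1))$ be probability measures on a countably generated space $(\Omega,\mathscr A)$, dominated by a $\sigma$-finite measure $\mu$. Here $\Theta\subseteq\mathbb R^p$ is open and bounded. We observe independent $X_i\sim P_{\vartheta,\eta_{ni}}$, $i\le n$, and estimate $\vartheta$ near a fixed point $\theta$. The array $y=(\eta_{ni})$ is unknown. We often drop the index $n$ and also write $y$ for the $n$th row.

Let $\lambda$ be the uniform distribution on $(0,1)$, and let $F_n$ be the empirical distribution function of the $n$th row. The class $\mathscr T_w$ of *weakly equidistributed* arrays is defined by $F_n\to\mathrm{id}$. Its subclass $\mathscr T_s$ of *strongly equidistributed* arrays requires distinct entries in each row and relative compactness of $\sqrt n(F_n-\mathrm{id})$ in the Skorokhod space.

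Let $J$ be the efficient information of the full mixture model at $(\theta,\lambda)$. An estimator sequence $(\kappa_n)$ *keeps the bound at* $y$ if

$$
\limsup_{n\to\infty}\int W\big(\sqrt n(\kappa_n-\theta)-s\big)\,d\bigotimes_{i=1}^nP_{\theta+s/\sqrt n,\eta_{ni}}\le\beta(W):=\int W\,dN(0,J^{-1})
\tag{1.1}
$$

for all $s\in\mathbb R^p$ and all bounded, continuous, bowl-shaped loss functions $W$.

Pfanzagl (1993) showed that an estimator tuned to particular nuisance sequences can beat this bound there and keep it at almost all others. Bickel and Klaassen (1986) obtain the bound for estimators that satisfy a regularity condition. Strasser (1996, Theorem 3.4) uses symmetry instead: in a smooth model, a permutation-invariant sequence that keeps the bound on $\mathscr T_s$ is asymptotically normal with covariance $J^{-1}$ at every array of $\mathscr T_s$. Strasser (1998) obtains the bound under a related condition called perturbation symmetry.

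We ask how much of the symmetry is needed. Let $G_n$ be any group of permutations of $\{1,\dots,n\}$. Estimators may be randomized. We call $\kappa_n$ *invariant* if its conditional distribution given the sample is unchanged when the sample is permuted by an element of $G_n$.

For $\psi\in C_c^1(0,1)$, let $y^\psi$ have entries $\eta_{ni}+\psi(\eta_{ni})/\sqrt n$ for large $n$. This operation preserves $\mathscr T_w$. It also preserves $\mathscr T_s$, because it applies a time change tending to the identity to $\sqrt n(F_n-\mathrm{id})$ and adds a term tending uniformly to $-\psi$.

**Definition 1.2.** Let $y\in\mathscr T_w$.

(i) $(G_n)$ *excludes superefficiency at* $y$ if every invariant sequence that keeps the bound at all the arrays $y^\psi$ satisfies
$$
\mathscr L\Big(\sqrt n(\kappa_n-\theta)\,\Big|\,\bigotimes_iP_{\theta+s/\sqrt n,\eta_{ni}}\Big)\to N(s,J^{-1})\qquad\text{for all }s.
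$$

(ii) $(G_n)$ *admits superefficiency at* $y$ if some invariant sequence keeps the bound on all of $\mathscr T_w$, while for some $W$ and every $s$ the lower limit of its risks at $y$ is less than $\beta(W)$.

Strasser's conclusion extends to $(G_n)$ if (i) holds throughout $\mathscr T_s$, and it fails if (ii) holds at one array of $\mathscr T_s$. Under the conditions of Section 2 we prove the following two assertions, as Theorems 2.12 and 3.1.

**(1.3)** Superefficiency is excluded at every array if and only if $G_n$ contains all even permutations of some set of $n-o(n)$ observations.

**(1.4)** Let $I$ be the mutual information between $\eta\sim\lambda$ and $X\sim P_{\theta,\eta}$. All groups of order $e^{\alpha n+o(n)}$ with $\alpha<I$ admit superefficiency at every array. For each $\alpha>I$, some groups of that order exclude it at typical arrays.

So Strasser's invariance hypothesis can hardly be weakened if all arrays are to be covered. Among transitive groups, only the alternating and symmetric groups work. For typical arrays, however, exponentially many permutations can do the work of all $n!$.

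The reason for (1.4) is that an invariant estimator can be tuned to the orbit $G_ny$. This orbit acts as a code of rate at most $n^{-1}\log|G_n|$. Below the rate $I$, some observations help to predict the nuisance parameters of others. Above it, the code can make the data look like a sample from the mixture model.

**Remark 1.5.** Related work outside the incidental parameter problem concerns the full symmetric group. Hannan and Robbins (1955) and Greenshtein and Ritov (2009) compare permutation-equivariant and simple compound rules. Han and Niles-Weed (2024) and Liang and Han (2025) bound the distance between a symmetrized product measure and its i.i.d. counterpart. We know of no earlier characterization of the subgroups that exclude superefficiency.

Several of our tools are borrowed. Averaging likelihood ratios over a group is classical; see Lockhart (2016). The additive functions of Section 4 also occur in Harchaoui, Liu and Pal (2020). The division into intransitive, imprimitive and primitive groups is standard [Dixon and Mortimer (1996)]. Section 3 uses the soft covering idea of Wyner (1975), with the Jensen bound found in Hou and Kramer (2013). The selection step in Section 4 draws on the blowing-up idea of Ahlswede, Gács and Körner (1976) and on randomized thresholds for Hamming distances, as in Dwork and Lei (2009).

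**Remark 1.6.** Like Strasser's theorem, the results are local at $\theta$ and concern a scalar nuisance parameter with limit distribution $\lambda$. Our superefficient estimators depend on $\theta$ and on the target array. They are randomized, but in atomless models the randomization can be removed (Lemma 5.5). We make no assertion for $\alpha=I$, and we do not claim that a large order alone excludes superefficiency.

## 2. Symmetry needed for all arrays

The aim of this section is Theorem 2.12. Write $P_\eta=P_{\theta,\eta}$, $q_\eta=dP_\eta/d\mu$ and $P_\pi=\int P_\eta\,\pi(d\eta)$. Let $Q$ be the joint law $P_\eta(dx)\,d\eta$ of $(X,\eta)$. The scores for $\vartheta$ and $\eta$ are $l_1$ and $l_2$. The efficient score $l^*$ is $E(l_1|X)$ minus its projection on the closure of $\{E(k(\eta)|X):k\in L^2(\lambda)\}$. Thus
$$
E(l^*|\eta)=0,\qquad J=Q(l^*l^{*T})=Q(l^*l_1^T).
$$

**Condition 2.1.** The map $(\vartheta,\eta)\mapsto(dP_{\vartheta,\eta}/d\mu)^{1/2}\in L^2(\mu)$ has a uniformly continuous derivative, and $J$ is nonsingular.

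This is Strasser's setting. It implies that $\eta\mapsto P_\eta$ extends continuously to $[0,1]$.

**Condition 2.2.** There are a probability measure $R$ and a number $\rho\in(0,1)$ such that $\rho R\le P_\eta\ll R$ for all $\eta$.

**Condition 2.3.** The map $\pi\mapsto P_\pi$ is injective on the probability measures on $[0,1]$.

Let $\mathscr C$ be the space of measurable functions $g(x,\eta)$ such that $P_\eta g(\cdot,\eta)=0$ for all $\eta$ and $\eta\mapsto g(\cdot,\eta)\sqrt{q_\eta}$ is uniformly continuous into $L^2(\mu)$. It contains the scores. Let $\mathscr F$ consist of those members of $\mathscr C$ that depend on $x$ only.

**Condition 2.4.** The components of $l^*$ belong to $\mathscr F$. Moreover, with
$$
\varphi_f(\eta)=P_\eta\big(f\,(l_1-l^*)\big)\in\mathbb R^p,
$$
the only probability measure $\pi$ on $[0,1]$ with $\int\varphi_f\,d\pi=0$ for all $f\in\mathscr F$ is $\lambda$.

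The functions $\varphi_f$ extend continuously to $[0,1]$. The equations $\int\varphi_f\,d\pi=0$ would hold if $l^*$ were also the efficient score under $\pi$. Some condition of this kind is needed for the negative results: if $l_1=l^*$, superefficiency is impossible even without symmetry.

**Example 2.5.** In the linear functional relationship, $X=(X^{(1)},X^{(2)})$ has independent components with laws $N(\eta,1)$ and $N(\vartheta\eta,1)$. Put $c=\sqrt{1+\theta^2}$. At $\theta$, the variables
$$
S=(X^{(1)}+\theta X^{(2)})/c\sim N(c\eta,1),\qquad V=(X^{(2)}-\theta X^{(1)})/c\sim N(0,1)
$$
are independent, and $l_1=\eta V/c+\theta\eta(S-c\eta)/c$. By completeness of $S$ we have $l^*=m(S)V/c$, where $m(S)=E(\eta|S)$.

Condition 2.1 is clear. Condition 2.2 holds because $\inf_\eta q_\eta>0$ everywhere, and Condition 2.3 follows by taking Fourier transforms. For bounded $a$, the function $f=a(S)V$ belongs to $\mathscr F$, and
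$$
\varphi_f(\eta)=P_\eta\big(a(S)(\eta-m(S))\big)/c .
$$
If all these functions have $\pi$-integral zero, then $\pi$ and $\lambda$ give the same posterior mean of $\eta$. The two densities of $S$ then have the same logarithmic derivative, so $\pi=\lambda$. Hence all four conditions hold at every $\theta$.

Both main theorems rest on two criteria, which are proved in Section 4. Throughout, $\gamma$ is uniform on $G_n$ and $Y=\gamma y$ is the randomly permuted row. An invariant estimator has the same distribution under the nuisance vector $Y$ as under $y$.

For the first criterion, take $\rho$ as in Condition 2.2 and put $P'_\eta=(P_\eta-\rho R)/(1-\rho)$. Given $Y$, let $X_i'\sim P'_{Y_i}$ be independent. Let $C$ contain each index with probability $\rho$, independently of everything else, and put
$$
Z=\big(C,(X_i')_{i\notin C}\big).
$$
Let $Y'$ be drawn from the conditional law of $Y$ given $Z$, conditionally independently of $(Y,X')$.

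**Definition 2.6.** $(G_n)$ *hides* $y$ if, for some such $\rho$,
$$
\frac1n\sum_{i\in C}a(Y_i)a'(Y_i')\to0\quad\text{in probability}
\tag{2.7}
$$
for all $a,a'\in C[0,1]$ with $\int a\,d\lambda=0$.

**Theorem 2.8.** *Assume Conditions 2.1 and 2.2. If $(G_n)$ hides $y\in\mathscr T_w$, it excludes superefficiency at $y$.*

For the second criterion, let $\mathscr P$ be a finite partition of $\Omega$ into sets of positive $P_\lambda$-measure, and let $\nu=P_\lambda|\mathscr P$. Given $Y$, draw independent $X_i\sim P_{Y_i}$, and let $\xi_i$ be the cell containing $X_i$. With $D$ denoting relative entropy, put
$$
d_n=D\big(\mathscr L(\xi_1,\dots,\xi_n)\,\big\|\,\nu^n\big).
\tag{2.9}
$$

**Theorem 2.10.** *Assume Conditions 2.1, 2.3 and 2.4, and let $y\in\mathscr T_w$. If $\limsup d_n/n>0$ for some $\mathscr P$, then $(G_n)$ admits superefficiency at $y$.*

Let $I_{\mathscr P}=\int D(P_\eta|\mathscr P\,\|\,\nu)\,d\eta$. The integrand is continuous on $[0,1]$. The number $d_n$ equals $\sum_iD(P_{\eta_i}|\mathscr P\,\|\,\nu)$ minus the mutual information between $\gamma$ and $(\xi_i)$. Therefore
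$$
d_n\ge nI_{\mathscr P}-\log|G_n|-o(n).
\tag{2.11}
$$

Write $\mathrm{Alt}(A)$ for the group of even permutations that fix every point outside $A$. Let $\mathrm{alt}(G)$ be the largest size of a set $A$ with $\mathrm{Alt}(A)\subseteq G$.

**Theorem 2.12.** *Assume Condition 2.1.*

(i) *If Condition 2.2 holds and $\mathrm{alt}(G_n)/n\to1$, then $(G_n)$ excludes superefficiency at every $y\in\mathscr T_w$.*

(ii) *If Conditions 2.3 and 2.4 hold and $\liminf\mathrm{alt}(G_n)/n<1$, then $(G_n)$ admits superefficiency at some $y\in\mathscr T_s$. The rows of $y$ can be taken to be rearrangements of the grid $(i/(n+1))_{i\le n}$.*

**Proof.** (i) We verify (2.7). Let $\mathrm{Alt}(A_n)\subseteq G_n$ with $|A_n|=n-o(n)$, and put $C_0=C\cap A_n$. The indices in $C\setminus C_0$ contribute $o(1)$.

Let $\sigma$ be uniform on $\mathrm{Alt}(C_0)$, given all the other variables. Since $\sigma$ belongs to $G_n$ and fixes the indices outside $C$, the triples $(\sigma Y,Y',Z)$ and $(Y,Y',Z)$ have the same law. With probability tending to one, $|C_0|\ge4$, and then $\mathrm{Alt}(C_0)$ is doubly transitive. Given $(Y,Y',C)$, the sum $n^{-1}\sum_{C_0}a((\sigma Y)_i)a'(Y_i')$ therefore has variance $O(1/n)$ and mean
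$$
\Big(\frac1n\sum_{C_0}a(Y_i)\Big)\Big(\frac1{|C_0|}\sum_{C_0}a'(Y_i')\Big).
$$
The first factor tends to zero in probability, because $y\in\mathscr T_w$ and $C$ is independent of $Y$. The second is bounded. Now apply Theorem 2.8.

(ii) By Condition 2.3 there is a set $\Omega_0$ for which $h(\eta)=P_\eta(\Omega_0)-P_\lambda(\Omega_0)$ is not identically zero. Use the partition $\mathscr P=\{\Omega_0,\Omega_0^c\}$, for which $I_{\mathscr P}>0$. Put $V_i=1_{\Omega_0}(X_i)-P_\lambda(\Omega_0)$.

We use the following fact. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, the $j$ largest values of $h$ on the grid have sum at least $cn$ whenever $\varepsilon n\le j\le(1-\varepsilon)n$. Indeed, the integral over $[0,t]$ of the decreasing rearrangement of $h$ is positive for $0<t<1$. Deleting $o(n)$ grid points does not affect this fact.

Let $O$ be a largest orbit of $G_n$. Pass to a subsequence along which $\mathrm{alt}(G_n)/n$ stays bounded away from 1, $|O|/n$ converges, and one of the following cases always occurs. By Theorem 2.10 it suffices to arrange the grid so that $d_n/n$ stays bounded away from zero.

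*Case 1: $\lim|O|/n<1$.* There is an invariant set $A$ with $\varepsilon n\le|A|\le(1-\varepsilon)n$ for some fixed $\varepsilon>0$. Take $A=O$ if $|O|\ge n/3$, and otherwise take a union of orbits of size between $n/3$ and $2n/3$. Place in $A$ the grid points with the largest values of $h$. Then $\sum_{i\in A}EV_i\ge cn$, and Lemma 5.3(i) applies.

*Case 2: $|O|/n\to1$ and the action on $O$ is imprimitive.* The group permutes $k\ge2$ blocks of size $m\ge2$ that partition $O$. Fill the blocks one after another with grid points, in decreasing order of $h$. Let $\bar h_j$ and $v_j$ be the mean and variance of the values of $h$ in block $j$. The average of $EV_iV_{i'}$ over all pairs $i\ne i'$ in a common block is
$$
\frac1k\sum_{j=1}^k\Big(\bar h_j^2-\frac{v_j}{m-1}\Big).
$$
The ranges of $h$ within the blocks have total length at most 1. Hence $\sum v_j\le1$, and the variance terms contribute $O(1/n)$. The first $\lfloor k/2\rfloor$ blocks contain between a third and a half of $O$. By the fact above, $k^{-1}\sum\bar h_j^2$ is bounded away from zero.

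Choose $\lfloor m/2\rfloor$ disjoint pairs at random in each block. There are at least $|O|/3$ pairs in all, so for some choice the sum of $EV_iV_{i'}$ over the pairs is at least $c'n$, with $c'>0$. Lemma 5.3(i) applies again.

*Case 3: $|O|/n\to1$, and the group induced on $O$ is primitive and does not contain the alternating group.* A primitive group of degree $m$ that does not contain the alternating group has order less than $50\,m^{\sqrt m}$ [Maróti (2002)]. Applying (2.11) to the coordinates in $O$ gives $d_n\ge nI_{\mathscr P}-o(n)$ for any arrangement.

*Case 4: $|O|/n\to1$ and the group induced on $O$ contains the alternating group.* The subgroup fixing all points outside $O$ is normal in $G_n$. Its order is at least $|O|!/(2(n-|O|)!)$, which exceeds 1 for large $n$. It acts faithfully on $O$ as a nontrivial normal subgroup of the alternating or symmetric group, so it contains $\mathrm{Alt}(O)$. This contradicts the choice of the subsequence. $\square$

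**Corollary 2.13.** *Assume Conditions 2.1–2.4, and let the groups $G_n$ be transitive. They exclude superefficiency at all $y\in\mathscr T_s$ if and only if $G_n$ is the alternating or the symmetric group for all large $n$.*

**Proof.** Alternating groups on two intersecting sets of size at least 3 generate the alternating group on the union. So if $\mathrm{alt}(G_n)>n/2\ge2$, a set attaining $\mathrm{alt}(G_n)$ is invariant. By transitivity it contains all indices. $\square$

## 3. Symmetry needed for typical arrays

The arrays in Theorem 2.12(ii) were arranged to suit the group. We now ask how large a group must be to exclude superefficiency at a random array, or indeed at any array. Let
$$
I=\int_0^1D(P_\eta\|P_\lambda)\,d\eta=\sup_{\mathscr P}I_{\mathscr P}.
$$

**Theorem 3.1.** *Assume Conditions 2.1 and 2.3.*

(i) *If Condition 2.4 holds and $\liminf n^{-1}\log|G_n|<I$, then $(G_n)$ admits superefficiency at every $y\in\mathscr T_w$.*

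(ii) *If Condition 2.2 holds and $I<\alpha<\infty$, then there are groups with $n^{-1}\log|G_n|\to\alpha$ and sets $M_n\subseteq(0,1)^n$ with $\lambda^n(M_n)\to1$ that have the following property. Every array whose $n$th row lies in $M_n$ for all large $n$ belongs to $\mathscr T_w$, and $(G_n)$ excludes superefficiency at it.*

By tightness of the uniform empirical process, the arrays in (ii) include members of $\mathscr T_s$. For the proof we need an entropy condition for hiding. We keep the notation of Definition 2.6.

**Lemma 3.2.** *Assume Conditions 2.1–2.3, and let $y\in\mathscr T_w$. If, for some $\rho$,*
$$
d_n'(y):=D\big(\mathscr L(X_1',\dots,X_n')\,\big\|\,(P'_\lambda)^n\big)=o(n),
$$
*then $(G_n)$ hides $y$.*

**Proof.** For a bounded function $u$ on $\Omega$, consider
$$
\frac1n\sum_{i\in C}\big(u(X_i')-P_\lambda'u\big)\,a'(Y_i').
\tag{3.3}
$$
Define a reference law for $(X',C,Y')$ by making the $X_i'$ i.i.d. with law $P_\lambda'$. Keep the law of $C$ and the kernel that produces $Y'$ from $Z$. The relative entropy of the true law with respect to this reference law is $d_n'(y)$.

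Under the reference law, the variables $X_i'$, $i\in C$, remain i.i.d. given $(Z,Y')$. By Hoeffding's inequality, (3.3) exceeds any fixed $\varepsilon$ in absolute value with exponentially small probability. By Lemma 5.3(ii), it tends to zero in probability under the true law as well.

Under the true law, given $(Y,Z,Y')$, these variables are independent with laws $P'_{Y_i}$. So $u(X_i')$ may be replaced in (3.3) by $P'_{Y_i}u$. This proves (2.7) for $a(\eta)=(P_\eta u-P_\lambda u)/(1-\rho)$. The general case follows from Lemma 5.2. $\square$

**Proof of Theorem 3.1.** Part (i) follows from (2.11) and Theorem 2.10, with a partition for which $I_{\mathscr P}>\liminf n^{-1}\log|G_n|$.

For (ii), let $I'$ be the mutual information of the family $(P'_\eta)$ under $\lambda$. Suppose that, together with $X\sim(1-\rho)P_\eta'+\rho R$, we are told which component was used. The mutual information with $\eta$ becomes $(1-\rho)I'$, and it grows by at most the entropy of this binary variable. Thus
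$$
(1-\rho)I'\le I-\rho\log\rho-(1-\rho)\log(1-\rho).
$$
Condition 2.2 persists when $\rho$ is decreased, so we can arrange that $I'<\alpha$.

Put $m=\lceil(\log n)/\alpha\rceil$ and $k=\lfloor n/m\rfloor$. Divide the first $km$ indices into $k$ blocks of length $m$. Let $G_n$ permute the blocks in all possible ways, preserving the order within each block and fixing the remaining indices. Then $|G_n|=k!$ and $n^{-1}\log|G_n|\to\alpha$.

We bound the mean of $d_n'(y)$ for $y\sim\lambda^n$. Apply the chain rule block by block. By convexity, the term for the $j$th block can only increase if we also condition on which blocks of $y$ were placed in the first $j-1$ positions. The $j$th position then receives a uniform choice among the $N=k-j+1$ remaining blocks. When we average over $y$, these blocks $w_1,\dots,w_N$ are i.i.d. with law $\lambda^m$.

Let $L_w$ be the density of $\bigotimes_{i\le m}P'_{w(i)}$ with respect to $(P_\lambda')^m$. Let $U$ be a block of observations generated from $w_1$. By symmetry, and by Jensen's inequality in $w_2,\dots,w_N$, the mean of the $j$th term is at most
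$$
E\log\Big(\frac1N\sum_{t=1}^NL_{w_t}(U)\Big)\le E\log\Big(1+\frac{L_{w_1}(U)}N\Big)\le\log2+E\big(\log L_{w_1}(U)-\log N\big)^+.
$$
Now $\log L_{w_1}(U)$ is a sum of $m$ i.i.d. integrable variables with mean $I'$. Hence the last expression is at most $o(m)+(mI'-\log N)^+$, uniformly in $N$. Also
$$
\sum_{N\ge1}(mI'-\log N)^+\le e^{mI'}=O(n^{I'/\alpha}).
$$
The indices outside the blocks contribute at most $mI'$. Altogether, $\int d_n'\,d\lambda^n=o(n)$.

Let $M_n$ be the set of rows with $d_n'\le\varepsilon_nn$ and $\sup|F_n-\mathrm{id}|\le n^{-1/3}$. If $\varepsilon_n\to0$ slowly enough, then $\lambda^n(M_n)\to1$. Lemma 3.2 and Theorem 2.8 complete the proof. $\square$

## 4. Local asymptotics for invariant estimators

It remains to prove the two criteria. For an array $(\eta_i)\in\mathscr T_w$ and $g\in\mathscr C$, put
$$
P_n=\bigotimes_iP_{\eta_i},\qquad\Delta_n(g)=n^{-1/2}\sum_ig(X_i,\eta_i).
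$$
Norms and inner products refer to $L^2(Q)$. By Strasser (1996, Theorem 4.9), the log-likelihood ratio of $\bigotimes_iP_{\theta+s/\sqrt n,\ \eta_i+\psi(\eta_i)/\sqrt n}$ with respect to $P_n$ is
$$
\Delta_n(g)-\tfrac12\|g\|^2+o_{P_n}(1)
\tag{4.1}
$$
with $g=s^Tl_1+\psi l_2$. For bounded $g\in\mathscr C$, Taylor's formula gives the same expansion for
$$
P_n^g=\bigotimes_i\big(1+g(\cdot,\eta_i)/\sqrt n\big)P_{\eta_i}.
$$

We first describe the relevant score spaces. Let
$$
\mathscr H=\{g\in L^2(Q):E(g|\eta)=0\},\qquad\mathscr H_0=\{g\in\mathscr H:E(g|X)=0\}.
$$
Under Condition 2.2, let $\mathscr D$ consist of the functions
$$
g(\cdot,\eta)=h_\eta\frac{dR}{dP_\eta},\qquad h_\eta=\sum_{j=1}^ka_j(\eta)u_j,
$$
where $k$ is finite, $a_j\in C[0,1]$, and the $u_j$ are bounded with $Ru_j=0$. These functions are bounded. They belong to $\mathscr C$, because the density $r$ of $R$ satisfies
$$
\big|r/\sqrt{q_\eta}-r/\sqrt{q_{\eta'}}\big|\le\rho^{-1}\big|\sqrt{q_\eta}-\sqrt{q_{\eta'}}\big| .
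$$
Such a $g$ lies in $\mathscr H_0$ if and only if $\bar h:=\int h_\eta\,d\eta$ vanishes $R$-almost everywhere.

**Lemma 4.2.** *Assume Conditions 2.1 and 2.2. Then $\mathscr D$ is dense in $\mathscr H$, and $\mathscr D\cap\mathscr H_0$ is dense in $\mathscr H_0$. The components of $l_1-l^*$ belong to the closure of $\mathscr H_0+\{\psi l_2:\psi\in C_c^1(0,1)\}$.*

**Proof.** Let $v\in\mathscr H$ be orthogonal to $\mathscr D\cap\mathscr H_0$. Since $Q\ge\rho R\otimes\lambda$, we have $v\in L^2(R\otimes\lambda)$. In that space $v$ is orthogonal to all products $u(x)a(\eta)$ of centered functions. Hence
$$
v=f(x)+k(\eta),\qquad k\in L^2(\lambda).
$$
This identity holds $Q$-almost everywhere, so $f\in L^2(P_\lambda)$. It follows that $v\perp\mathscr H_0$, which proves the second assertion.

If $v$ is orthogonal to all of $\mathscr D$, then $f$ is constant, and $v=E(v|\eta)=0$. This proves the first assertion.

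Finally, suppose that $v$ is orthogonal to $\mathscr H_0$ and to all $\psi l_2$. The identity
$$
\int\psi'(\eta)\,P_\eta f\,d\eta=-\langle f,\psi l_2\rangle
$$
holds for bounded $f$ by differentiability, and extends to $L^2(P_\lambda)$ by continuity. Its right side equals $-\langle v,\psi l_2\rangle=0$. So $k(\eta)=-P_\eta f$ is almost everywhere constant. Thus $v$ is a function of $X$ with $E(v|\eta)=0$. Such a function is orthogonal to $l_1-l^*$, by the definition of $l^*$. $\square$

**Proof of Theorem 2.8.** Let $(\kappa_n)$ be invariant and keep the bound at all $y^\psi$. Put $T_n=\sqrt n(\kappa_n-\theta)$. The losses $\min(|x|^2/M,1)$ show that $(T_n)$ is tight under $P_n$.

By Lemma 5.1 and separability, every subsequence has a further subsequence along which $(T_n,(\Delta_n(g))_{g\in\mathscr C})$ converges in finite-dimensional distributions to a limit $(T,\Delta)$. The process $\Delta$ extends to a centered Gaussian process on $\mathscr H$ with covariance $\langle\cdot,\cdot\rangle$.

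For $g\in\mathscr H$, let $\mathcal L_g$ be the law of $T$ after tilting by $\exp(\Delta(g)-\|g\|^2/2)$. The map $g\mapsto\mathcal L_g$ is continuous in total variation. By Le Cam's third lemma, $\mathcal L_g$ is the limit law of $T_n$ under any alternatives with expansion (4.1).

The main step is to prove that
$$
\mathcal L_g=\mathcal L_{g'}\qquad\text{whenever }g-g'\in\mathscr H_0.
\tag{4.3}
$$
By Lemma 4.2 we may assume that $g,g'\in\mathscr D$. They are then given by functions $h_\eta,h'_\eta$ with $\bar h=\bar h'$. We have
$$
(1+g/\sqrt n)P_\eta=(1-\rho)P_\eta'+\rho\Big(1+\frac{h_\eta}{\rho\sqrt n}\Big)R .
$$
So the $G_n$-average of $P_n^g$ can be generated in two steps. First draw $Z$, whose law does not depend on $g$. Then draw the observations with indices in $C$ from the $R^C$-density
$$
\Lambda(x)=E\Big[\prod_{i\in C}\Big(1+\frac{h_{Y_i}(x_i)}{\rho\sqrt n}\Big)\,\Big|\,Z\Big].
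$$
Define $\Lambda'$ in the same way from $h'$. Then
$$
E\int\Lambda\Lambda'\,dR^C=E\prod_{i\in C}\Big(1+\frac{R(h_{Y_i}h'_{Y_i'})}{\rho^2n}\Big).
\tag{4.4}
$$

Since $(C,Y')$ has the law of $(C,Y)$, (2.7) implies that, for all $a,a'\in C[0,1]$,
$$
\frac1n\sum_{i\in C}a(Y_i)a'(Y_i')\to\rho\int a\,d\lambda\int a'\,d\lambda\quad\text{in probability}.
$$
The products in (4.4) are uniformly bounded, so (4.4) tends to $\exp(R(\bar h^2)/\rho)$. The same limit results for $\Lambda^2$ and for $\Lambda'^2$. Therefore $E\int(\Lambda-\Lambda')^2\,dR^C\to0$, and the total variation distance between the $G_n$-averages of $P_n^g$ and $P_n^{g'}$ tends to zero. As $T_n$ is invariant, (4.3) follows.

By hypothesis, $\int W(x-s)\,d\mathcal L_g\le\beta(W)$ for $g=s^Tl_1+\psi l_2$. By (4.3), Lemma 4.2 and continuity, this inequality also holds for $g=s^Tl^*$.

Fix $v\in\mathbb R^p\setminus\{0\}$. Put $K=v^TJ^{-1}l^*$ and $\sigma^2=\|K\|^2$, and take $s=\tau J^{-1}v/\sigma^2$ with $\tau\in\mathbb R$. Under the tilt given by $s^Tl^*=\tau K/\sigma^2$, the variable $\Delta(K)$ has law $N(\tau,\sigma^2)$ and is sufficient for $\tau$. Use the losses $\min((v^Tx)^2,M)$ and let $M\to\infty$. This shows that $v^TT$ has mean squared error at most $\sigma^2$ for every $\tau$. By Lemma 5.4, $v^TT=\Delta(K)$ almost surely.

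Thus $T=\Delta(J^{-1}l^*)$, and $\mathcal L_{s^Tl_1}=N(s,J^{-1})$. This limit does not depend on the subsequence. $\square$

**Proof of Theorem 2.10.** The proof has four parts.

*Part 1: prediction.* Suppose that $d_n\ge cn$ for infinitely many $n$, where $c>0$. The function $k(\pi)=D(P_\pi|\mathscr P\,\|\,\nu)$ is continuous on the compact set of probability measures on $[0,1]$. It vanishes at $\lambda$ and is bounded by some $M$.

For a set $B$ of indices and $i\in B$, let $\pi_i$ be the conditional law of $Y_i$ given $\xi:=(\xi_j)_{j\notin B}$. Apply the chain rule to (2.9) and average over all orders of the indices. This expresses $d_n$ as the sum, over the sizes $|B|=1,\dots,n$, of the average of $Ek(\pi_i)$ over all $B$ of that size and all $i\in B$. The sizes below $cn/(2M)$ contribute at most $cn/2$. Hence some $B$ satisfies
$$
\sum_{i\in B}Ek(\pi_i)\ge c'n,\qquad c'=c^2/(4M).
$$

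The set $\{k\ge c'/2\}$ is compact and does not contain $\lambda$. By Condition 2.4, there are finitely many components $\phi_1,\dots,\phi_m$ of functions $\varphi_f$, and a constant $M'$, such that
$$
k(\pi)\le c'/2+M'\sum_j\Big|\int\phi_j\,d\pi\Big|\qquad\text{for all }\pi.
$$
So for one fixed $j$ and infinitely many $n$, the sum $\sum_{i\in B}E|\int\phi_j\,d\pi_i|$ is at least a positive multiple of $n$. Let $z_i(\xi)\in\{-1,1\}$ be the sign of $\int\phi_j\,d\pi_i$. Scale the corresponding $f\in\mathscr F$ so that $\sup_\eta P_\eta f^2\le1$. Then, for some $c''>0$,
$$
E\Big|\frac1n\sum_{i\in B}z_i(\xi)\varphi_f(Y_i)\Big|\ge c''\qquad\text{for infinitely many }n.
\tag{4.5}
$$
For the other $n$, take $B=\emptyset$. Extend the $z_i$ arbitrarily to all words $\zeta\in\mathscr P^{B^c}$.

*Part 2: the estimator.* Keep $B$, $f$ and the functions $z_i$ fixed. Let the true array $(\eta_i)$ now be any member of $\mathscr T_w$. Probabilities refer to $P_n$ until further notice. Put $\Phi(\eta)=(\varphi_f(\eta),P_\eta(fl^*))$ and
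$$
\big(b(\zeta),e(\zeta)\big)=\frac1n\sum_{i\in B}z_i(\zeta)\Phi(\eta_i)\in\mathbb R^{2p}.
$$
These vectors lie in a fixed cube. We estimate them from a small subsample.

By Lemma 5.2 there are functions $u_n:\Omega\to\mathbb R^{2p}$ with $|u_n|\le\log n$ and $\sup_\eta|P_\eta u_n-\Phi(\eta)|\to0$. Let $H$ contain each $i\in B$ independently with probability $n^{-1/10}$. Let $\hat\Psi(\zeta)$ be the projection on the cube of
$$
n^{-9/10}\sum_{i\in H}z_i(\zeta)u_n(X_i).
$$
For fixed $\zeta$ and $\varepsilon>0$, Hoeffding's inequality bounds the probability of an error larger than $\varepsilon$ by $\exp(-c_\varepsilon n^{4/5}/\log^2n)$ for large $n$. There are $\exp(O(n^{2/3}\log n))$ words within Hamming distance $n^{2/3}$ of $\xi$, and $\xi$ is independent of $\hat\Psi$. Therefore
$$
\max_{\mathrm{dist}(\zeta,\xi)\le n^{2/3}}\big|\hat\Psi(\zeta)-(b(\zeta),e(\zeta))\big|\to0\quad\text{in probability}.
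\tag{4.6}
$$

We cannot simply use the signs $z_i(\xi)$. The vector $b(\xi)$ may be correlated with the scores of the observations outside $B$, and the resulting pretest effect could violate (1.1). The following selection removes this dependence.

Divide the cube into $O(\log^{2p}n)$ boxes of diameter $O(1/\log n)$. Draw $t$ uniformly from $[0,n^{2/3}]$. Call a box *reachable* if it contains $\hat\Psi(\zeta)$ for some $\zeta$ within distance $t$ of $\xi$. Choose the reachable box whose center $(\hat b,\hat e)$ has the largest $|\hat b|$, and choose a word $\hat\zeta$ that makes it reachable. Ties are broken in a fixed order. By (4.6),
$$
(\hat b,\hat e)=(b(\hat\zeta),e(\hat\zeta))+o_P(1),\qquad|\hat b|\ge|b(\xi)|-o_P(1).
\tag{4.7}
$$

For a given box, let $\delta$ be the distance from $\xi$ to the set of words that $\hat\Psi$ maps into it, with $\delta=n$ if this set is empty. Given $\hat\Psi$, the variable $\delta$ is a 1-Lipschitz function of at most $n$ independent variables. By the Efron–Stein inequality its conditional variance is at most $n$. So $t$ separates $\delta$ from $E(\delta|\hat\Psi)$ with probability at most $n^{1/2}/n^{2/3}$. Summing over the boxes gives
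$$
P\{(\hat b,\hat e)=\omega_n\}\to1
\tag{4.8}
$$
for a function $\omega_n$ of $(H,(X_i)_{i\in H},t)$ alone. This function may depend on the true array, but it is not used by the estimator.

Finally, put
$$
S_n=n^{-1/2}\sum_{i=1}^nl^*(X_i),\qquad U_n=n^{-1/2}\sum_{i\in B\setminus H}z_i(\hat\zeta)f(X_i),
$$
and define $\tilde\kappa_n$ by
$$
\sqrt n(\tilde\kappa_n-\theta)=(J+\hat b\hat b^T)^{-1}\big[S_n+\hat b\,(U_n-\hat e^TJ^{-1}S_n)\big].
\tag{4.9}
$$

*Part 3: the risk.* Split the sums $(S_n,\Delta_n(l_1),U_n)$ over the index sets $H$, $B^c$ and $B\setminus H$. The first part is $o_P(1)$. The second is independent of $\omega_n$ and satisfies the Lindeberg condition.

Condition on $H$, $t$ and the observations with indices in $H\cup B^c$. The third part is then a sum of independent centered vectors. By Lemma 5.1 it satisfies the Lindeberg condition, uniformly in $H$ and the signs. Since $z_i^2=1$ and $|H|=o_P(n)$, (4.7) and (4.8) show that its conditional covariance is a nonrandom affine function of $\omega_n$, up to $o_P(1)$.

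It follows that, along a further subsequence of any subsequence,
$$
(\hat b,\hat e,S_n,\Delta_n(l_1),U_n)\to(b,e,S,\Delta,U)\quad\text{in law}.
$$
Given $(b,e)$, the vector $(S,\Delta,U)$ is centered normal, with
$$
\mathrm{Cov}(S)=\mathrm{Cov}(S,\Delta)=J,\qquad\mathrm{Cov}(\Delta)=Q(l_1l_1^T),
$$
$$
\mathrm{Cov}(S,U)=e,\qquad\mathrm{Cov}(\Delta,U)=e+b,\qquad\mathrm{Var}(U)\le1.
$$

Now apply Le Cam's third lemma at $\theta+s/\sqrt n$. Because $\Delta$ is independent of $(b,e)$, the law of $(b,e)$ is unchanged. Given $(b,e)$, we have $S\sim N(Js,J)$. The residual $U-e^TJ^{-1}S$ is conditionally independent of $S$ and normal, with mean $b^Ts$ and variance at most 1. So the limit of (4.9) is conditionally normal with mean $s$ and covariance at most
$$
(J+bb^T)^{-1}\le J^{-1}.
$$
By Anderson's lemma, $(\tilde\kappa_n)$ keeps the bound on $\mathscr T_w$.

For $W_0(x)=1-\exp(-x^TJx/2)$, the conditional risk is at most
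$$
1-2^{-(p-1)/2}\Big(1+\frac1{1+b^TJ^{-1}b}\Big)^{-1/2}\le\beta(W_0)-c_0|b|^2 .
$$
Here $c_0>0$ is a fixed constant, since $b$ lies in a fixed cube. Writing $\mathrm{risk}_n$ for the integral in (1.1) with $W=W_0$, we obtain from (4.7)
$$
\limsup_n\big(\mathrm{risk}_n+c_0E_{P_n}|b(\xi)|^2\big)\le\beta(W_0)
\tag{4.10}
$$
for every $s$ and every array in $\mathscr T_w$.

*Part 4: symmetrization.* Let $\kappa_n$ apply $\tilde\kappa_n$ to the sample permuted by a uniform element of $G_n$. This estimator is invariant. Its risk at a row is the average of the risks of $\tilde\kappa_n$ at the permuted rows.

The class $\mathscr T_w$ is closed under arbitrary permutations of the rows. Hence (1.1) and (4.10) hold uniformly over these permutations, and so they hold for the average. Thus $(\kappa_n)$ keeps the bound on $\mathscr T_w$. At the array $y$, (4.5) shows that the average of $E|b(\xi)|^2$ is at least $(c'')^2$ for infinitely many $n$. For every $s$, the lower limit of the risks at $y$ is therefore at most $\beta(W_0)-c_0(c'')^2$. $\square$

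## 5. Auxiliary lemmas

Condition 2.1 is assumed wherever the model appears.

**Lemma 5.1.** *Let $y\in\mathscr T_w$. For $g\in\mathscr C$, the summands of $\Delta_n(g)$ satisfy the Lindeberg condition under $P_n$. The variables $\Delta_n(g)$ are jointly asymptotically normal with covariance $\langle\cdot,\cdot\rangle$.*

**Proof.** The covariances converge because $\eta\mapsto P_\eta(gg')$ is bounded and continuous. Few $\eta_i$ lie near the endpoints, so it suffices to prove uniform square integrability on compact subintervals.

Let $\eta_k\to\eta\in(0,1)$ and $M_k\to\infty$. Along a subsequence, both $g(\cdot,\eta_k)\sqrt{q_{\eta_k}}$ and $\sqrt{q_{\eta_k}}$ converge in $L^2(\mu)$ and almost everywhere. The indicator of $\{|g(\cdot,\eta_k)|>M_k\}$ then tends to zero almost everywhere on $\{q_\eta>0\}$. The limit $g(\cdot,\eta)\sqrt{q_\eta}$ vanishes outside this set. Hence $P_{\eta_k}(g^2;|g|>M_k)\to0$. $\square$

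**Lemma 5.2.** *Under Condition 2.3, the functions $\eta\mapsto P_\eta u$ with $u$ bounded are dense in $C[0,1]$.*

**Proof.** A signed measure annihilating them has total mass zero, and its positive and negative parts give the same mixture. So it vanishes. Apply the Hahn–Banach theorem. $\square$

**Lemma 5.3.** *Let $P$ and $P_0$ be probability measures.*

(i) *Let $V_1,\dots,V_m$, $m\le n$, be bounded by 1, and independent and centered under $P_0$. If $\sum_jPV_j\ge cn$ with $c>0$, then $D(P\|P_0)\ge c^2n/2$.*

(ii) *For every event $A$, $P(A)\log(1/P_0(A))\le D(P\|P_0)+\log2$.*

**Proof.** For (i), the variational formula and Hoeffding's lemma give
$$
D(P\|P_0)\ge c\sum_jPV_j-\log P_0e^{c\sum V_j}\ge c^2n-c^2n/2 .
$$
For (ii), restrict both measures to $\{A,A^c\}$. $\square$

The next lemma is classical. We recall the argument of Blyth (1951).

**Lemma 5.4.** *Let $Z\sim N(\tau,\sigma^2)$. If a randomized estimator $T$ based on $Z$ satisfies $E_\tau(T-\tau)^2\le\sigma^2$ for all $\tau\in\mathbb R$, then $T=Z$ almost surely.*

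**Proof.** Under the prior $N(0,v)$, the Bayes estimator is $vZ/(v+\sigma^2)$ and its risk is $v\sigma^2/(v+\sigma^2)$. Therefore
$$
E\Big(T-\frac{vZ}{v+\sigma^2}\Big)^2\le\frac{\sigma^4}{v+\sigma^2}.
$$
Multiply by $(v+\sigma^2)^{1/2}$ and let $v\to\infty$. Fatou's lemma gives $\int E((T-z)^2|Z=z)\,dz=0$. $\square$

**Lemma 5.5.** *If all $P_{\vartheta,\eta}$ are atomless, the estimators in Theorem 2.10 can be chosen nonrandomized.*

**Proof.** Round $\sqrt n(\kappa_n-\theta)$ to a finite grid of mesh $1/n$ in $[-n,n]^p$. This leaves the limit laws unchanged.

Fix $n$ and a closed ball about $\theta$ in $\Theta$. The measures $\bigotimes_iP_{\vartheta,\eta_i}$ with $\vartheta$ in this ball are totally bounded in total variation. Choose a finite $1/n$-net among them. Each member is atomless on the $\sigma$-field of invariant sets. Indeed, its $G_n$-average is atomless and agrees with it there, and taking the orbit of a set multiplies the average measure by at most $|G_n|$.

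For finitely many atomless measures and finitely many actions, every randomized rule has a nonrandomized version with the same distribution under each measure [Dvoretzky, Wald and Wolfowitz (1951)]. Apply this on the invariant $\sigma$-field. Under each of the product measures, the law of the estimator changes by at most $2/n$ in total variation. $\square$
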